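# Identifying Marginal Treatment Effects When Only the Selected Are Sampled

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimming bounds for treatment effects under sample selection start from the selection rates. This article studies the marginal treatment effect (MTE) model when those rates are unknown because the data contain only the selected. There is no record of the others, no count of them, and no information on the population distribution of the instrument. We show that everything missing from such a truncated sample can be summarized by one hazard function, and we characterize its identified set for discrete, continuous and multivariate instruments. This gives the sharp testable implications of the model, and sharp bounds on the effect of treatment on selection and on the MTE for the always-observed. The hazard is point identified in two cases. In the first, treatment is sufficiently endogenous and the identified set collapses with no added assumption. In the second, two instruments are independent in the population and the first stage is not a bounded additive index. In both cases, the bounds that Bartalotti, Kédagni and Possebom (2021) derive from complete data under monotone selection are recovered from the selected alone. For a binary instrument, we give a finite-sample confidence interval whose rate is optimal up to a logarithm.

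## 1 Introduction

Many data sets record an individual only after she has passed a selection step that the treatment can affect. Payroll registers list the employed, claims files list patients who sought care, birth registries list live births, and police records list civilians who were stopped (Knox, Lowe and Mummolo, 2020). A researcher who uses such data to study the effect of college on wages, or of an insurance plan on spending, faces an endogenous treatment and a selected sample. She often faces a third difficulty as well: she does not know how many people are missing.

Existing bounds need that number. Imai (2008) and Lee (2009) trim the outcome distribution by a proportion computed from the selection rates. Chen and Flores (2015) do so with an endogenous treatment. Bartalotti, Kédagni and Possebom (2021), henceforth BKP, trim at each margin of treatment and obtain uniformly sharp bounds on the MTE for the always-observed. BKP also show, in their Appendix C.2, that local instrumental variables applied to the selected sample do not recover an interpretable effect. This leaves open whether the selected sample contains enough information for some other method.

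In this paper, we determine exactly what it contains. The idea is easiest to see with a binary instrument that equals one with unknown population probability $\lambda$. Among treated records with a given outcome, always-takers carry $Z=1$ with probability $\lambda$, while compliers always carry $Z=1$. The share of such records with $Z=1$ is therefore at least $\lambda$. Among untreated records, the same share is at most $\lambda$. The two treatment arms squeeze $\lambda$ from opposite sides. The squeeze is tighter the more compliers' outcomes differ from those of other individuals, so the endogeneity of treatment reveals who is missing.

Our first result turns this idea into a complete characterization. The model holds if and only if the within-sample propensity score is a sufficient index and a family of odds-ratio inequalities is satisfied. The observationally equivalent structures are indexed by a hazard function that varies freely in an identified band. From the band we derive sharp bounds on the extensive margin, on the MTE for the always-observed, and on its average.

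Our second result gives the width of the band and shows when it is zero. This happens, for example, when outcomes and the cost of treatment are jointly normal with nonzero correlation and the selection probability is any function bounded away from zero. The researcher need not assume normality, because the nonparametric identified set is then a single point. In particular, the proportional effect of a treatment on employment can be point identified from data on the employed alone.

Our third result uses no outcome data. If two instruments are independent in the population, the dependence that selection creates between them identifies the hazard. The only exception is a first stage that is a bounded additive index, and then at most one scalar remains unknown.

Earlier work on truncated samples is parametric (Bloom and Killingsworth, 1985), computes the bias of instrumental variables in linear normal models (Elwert and Segarra, 2020), assumes known limits on the selection probabilities (Tudball et al., 2023), or bounds a population risk difference with binary variables (Gabriel, Sachs and Sjölander, 2022). Our inequalities replace those of Balke and Pearl (1997), Heckman and Vytlacil (2005) and Kitagawa (2015), which a valid instrument can violate in a selected sample.

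We also borrow several ideas. Bounds on mixture weights from density ratios appear in Blanchard, Lee and Scott (2010) and Henry, Kitamura and Salanié (2014), and Honoré and Hu (2020) use related inequalities in a selection model. Tail conditions deliver point identification in D'Haultfœuille and Maurel (2013) and Jochmans, Henry and Salanié (2017). There the tail condition is an assumption, whereas here it is equivalent to an equality between two identified quantities. Evans and Didelez (2015) use marginal independence to undo selection in discrete models.

Section 2 sets up the model. Section 3 contains the identification results, and Section 4 treats inference. Section 5 gives a numerical illustration, Section 6 extends the bounds to discrete instruments, and Section 7 concludes. Proofs not given in the text are in the appendix.

## 2 Analytical Framework

We use the generalized sample selection model of BKP:

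$$
Y^*=Y_1^*D+Y_0^*(1-D),\qquad D=\mathbb 1\{V\le P(Z)\},\qquad S=S_1D+S_0(1-D),\qquad Y=Y^*S. \tag{2.1}
$$

Here $D$ is the treatment, $Z$ is a vector of instruments, $V$ is the latent cost of treatment, and $Y_d^*\in\mathbb R$ and $S_d\in\{0,1\}$ are potential outcomes and selection indicators. Individuals with $S_0=S_1=1$ are *always observed* ($OO$). Those with $S_0=0$ and $S_1=1$ are *observed only when treated* ($NO$).

BKP assume that the distribution of $(Y,S,D,Z)$ is known. We assume that the researcher knows only

$$
Q=\text{the distribution of }(Y,D,Z)\text{ given }S=1 .
$$

Define the log odds of treatment among the selected, and the logistic function:

$$
r(z)=\log\frac{Q[D=1\mid Z=z]}{Q[D=0\mid Z=z]},\qquad R=r(Z),\qquad p(r)=\frac{e^r}{1+e^r}.
$$

Thus $p(R)$ is the within-sample propensity score.

**Assumption 1 (Random Assignment).** $Z$ is independent of $(Y_0^*,Y_1^*,S_0,S_1,V)$, and $V$ is uniform on $[0,1]$.

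**Assumption 2 (Finite Moments).** $\mathbb P[S=1]>0$, and $\mathbb E[|Y_d^*|S_d]<\infty$ for $d\in\{0,1\}$.

**Assumption 3 (Overlap).** Under $Q$, the support of $R$ is a compact set $\mathcal R\subset\mathbb R$ with endpoints $\underline r<\overline r$.

A *structure* is a function $P$ and a distribution of $(Y_0^*,Y_1^*,S_0,S_1,V,Z)$ that satisfy Assumptions 1 and 2. Assumption 3 concerns only the data. For effects on the always-observed we add one or both of the following restrictions, which BKP also use.

**Assumption 4 (Monotone Sample Selection).** $S_1\ge S_0$.

**Assumption 5 (Stochastic Dominance).** Given $V$, the distribution of $Y_1^*$ in group $OO$ first-order stochastically dominates its distribution in group $NO$.

Since $P(z)$ is not observed, we label margins of treatment by log odds. Let

$$
m_1(v)=\mathbb P[S_1=1,V\le v],\qquad m_0(v)=\mathbb P[S_0=1,V>v],\qquad \psi(v)=\log\frac{m_1(v)}{m_0(v)} .
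$$

Assumption 1 gives $R=\psi(P(Z))$. The function $m_1$ rises continuously from zero and $m_0$ falls continuously to zero. Because $R$ is finite, both are positive on a nonempty open interval. On that interval $\psi$ is continuous and nondecreasing, with range $\mathbb R$. It equals $-\infty$ to the left of the interval and $+\infty$ to the right.

Set $W=\psi(V)$. A stretch on which $\psi$ is finite and constant contains almost nobody with $S_0=1$ or $S_1=1$. Among such individuals, conditioning on $W=r(z)$ therefore amounts to conditioning on $V=P(z)$. Our targets are the intensive and extensive margins

$$
MTE^{OO}(r)=\mathbb E[Y_1^*-Y_0^*\mid W=r,\,OO],\qquad ER(r)=\frac{\mathbb P[S_1=1\mid W=r]}{\mathbb P[S_0=1\mid W=r]} .
$$

The first is BKP's parameter for the individuals who are indifferent at $Z=z$, where $r(z)=r$. The second is a ratio because multiplying all selection probabilities by a constant leaves $Q$ unchanged.

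## 3 Identification Results

Subsection 3.1 characterizes the structures compatible with $Q$, for any instrument. Subsections 3.2 and 3.3 turn the characterization into bounds when the instrument is continuous. Subsections 3.4 and 3.5 give the two point identification results, and Subsection 3.6 treats average effects.

### 3.1 The Structures Compatible with a Truncated Sample

Write $|M|$ for the total mass of a nonnegative measure $M$. Define

$$
M_r^1(B)=\mathbb P[Y_1^*\in B,S_1=1,W\le r],\qquad M_r^0(B)=\mathbb P[Y_0^*\in B,S_0=1,W>r],
$$

and let $H(r)=-\log|M_r^0|$. Up to a constant, $H$ is the cumulative hazard of $W$ among individuals with $S_0=1$. The definition of $W$ gives $|M_r^1|=e^r|M_r^0|$, so

$$
M_r^0=e^{-H(r)}F_r^0,\qquad M_r^1=e^{\,r-H(r)}F_r^1 \tag{3.1}
$$

for probability measures $F_r^d$.

By Assumption 1, $\mathbb P[Y\in B,S=1,D=d\mid Z]=M^d_R(B)$. Hence, under $Q$, the distribution of $Y$ given $D=d$ and $Z$ is $F_R^d$, which is observed. The only unknown in (3.1) is $H$. It determines both the selection rates and the population distribution of the instrument:

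$$
\mathbb P[S=1\mid Z]=e^{-H(R)}(1+e^R),\qquad \mathbb P[Z\in dz]\propto e^{H(r(z))}\,Q[Z\in dz,D=0]. \tag{3.2}
$$

For $r<r'$, the model requires $M_{r'}^0\le M_r^0$ and $M_r^1\le M_{r'}^1$. Define

$$
K_0(r,r')=\log\inf\{c:F_{r'}^0\le cF_r^0\},\qquad K_1(r,r')=\log\inf\{c:F_r^1\le cF_{r'}^1\},
$$

which lie in $[0,\infty]$. By (3.1), the two requirements are equivalent to

$$
K_0(r,r')\le H(r')-H(r)\le r'-r-K_1(r,r'). \tag{3.3}
$$

In particular, $H$ is nondecreasing and 1-Lipschitz. Under Assumption 4, $|M_r^0|+|M_r^1|$ is also nondecreasing, which means that

$$
H(r')-H(r)\le \ell(r,r'):=\log\frac{1+e^{r'}}{1+e^r}. \tag{3.4}
$$

Let $\mathcal H$ be the set of functions on $\mathcal R$ that satisfy (3.3) for all $r<r'$. Let $\mathcal H^+$ be the subset that also satisfies (3.4). Finally, let $\Lambda_d(r,r')$ be the supremum of $\sum_jK_d(t_{j-1},t_j)$ over finite chains $r=t_0<\dots<t_k=r'$ in $\mathcal R$.

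**Proposition 1.** *Let $Q$ be any distribution of $(Y,D,Z)$ that satisfies Assumption 3.*

*(i) Some structure generates $Q$ if and only if there are distributions $F_r^d$, $r\in\mathcal R$, with finite means, such that $Y$ given $D=d$ and $Z$ has distribution $F^d_R$ under $Q$, and*

$$
K_0(r,r')+K_1(r,r')\le r'-r\quad\text{for all }r<r'\text{ in }\mathcal R. \tag{3.5}
$$

*(ii) In that case, the identified set for $H$ on $\mathcal R$, up to an additive constant, is $\mathcal H$. The identified set for $H(r')-H(r)$ is*

$$
[\Lambda_0(r,r'),\;r'-r-\Lambda_1(r,r')].
$$

*(iii) Some structure satisfying Assumption 4 generates $Q$ if and only if, in addition, $K_0(r,r')\le\ell(r,r')$ for all $r<r'$ in $\mathcal R$. The identified set is then $\mathcal H^+$.*

Condition (3.5) says that, for all Borel sets $A$ and $B$,

$$
Q[Y\in A,D=1\mid r']\;Q[Y\in B,D=0\mid r]\;\ge\;Q[Y\in A,D=1\mid r]\;Q[Y\in B,D=0\mid r'] .
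$$

Raising the instrument must raise the odds of every treated outcome relative to every untreated outcome. This is the sharp test of instrument validity under arbitrary selection $(S_0,S_1)$. The extra condition in (iii) is the usual instrumental inequality for the untreated arm.

Proposition 1 also bounds the extensive margin for compliers. With $u=e^{H(r)-H(r')}$, equation (3.1) gives

$$
\frac{\mathbb P[S_1=1\mid r<W\le r']}{\mathbb P[S_0=1\mid r<W\le r']}=\frac{ue^{r'}-e^r}{1-u}.
$$

The right side is increasing in $u$, so part (ii) yields sharp bounds on this ratio without Assumption 4.

**Remark 1.** The set $\mathcal H$ depends on $Q$ only through the support of $R$ and the distribution of $(Y,D)$ given $Z$. It is therefore unchanged if records are further lost at random with an unknown probability that depends on $Z$ and is bounded away from one.

### 3.2 Outcome Distributions at the Margin

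For the rest of Section 3, suppose that $\mathcal R$ is an interval. The curves $r\mapsto F_r^d$ then have derivatives $\dot F_r^d$, which are signed measures satisfying $F_{r'}^d-F_r^d=\int_r^{r'}\dot F_t^d\,dt$. Statements about $r$ hold almost everywhere.

Let $h=H'$ be the hazard. Differentiating (3.1) shows that $\mathbb P[Y_d^*\in\cdot\,,S_d=1,W\in dr]=\mu_r^d\,dr$, where

$$
\mu_r^0=e^{-H}\{hF_r^0-\dot F_r^0\},\qquad \mu_r^1=e^{\,r-H}\{(1-h)F_r^1+\dot F_r^1\}. \tag{3.6}
$$

Both measures must be nonnegative. Define the identified functions

$$
\kappa_0(r)=\min\{c\ge0:cF_r^0-\dot F_r^0\ge0\},\qquad \kappa_1(r)=\min\{c\ge0:cF_r^1+\dot F_r^1\ge0\}.
$$

With smooth positive densities $f^d_r$, these are $\kappa_0=\sup_y\partial_r\log f_r^0(y)$ and $\kappa_1=-\inf_y\partial_r\log f_r^1(y)$.

**Lemma 1.** *Under Assumptions 1–3, the identified set for $h$ consists of all measurable functions with*

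$$
\kappa_0(r)\le h(r)\le1-\kappa_1(r).
$$

*Assumption 4 adds exactly the restriction $h(r)\le p(r)$.*

Given a value $h\in(0,1)$, equation (3.6) determines everything that BKP need at margin $r$. The distribution of $Y_d^*$ given $S_d=1$ and $W=r$ is $G^d_{r,h}$, where

$$
G_{r,h}^0=F_r^0-\frac{\dot F_r^0}{h},\qquad G_{r,h}^1=F_r^1+\frac{\dot F_r^1}{1-h}. \tag{3.7}
$$

The extensive margin is $ER(r)=e^r(1-h)/h$. Its sharp bounds under Assumptions 1–3 are therefore

$$
\frac{e^r\kappa_1(r)}{1-\kappa_1(r)}\le ER(r)\le\frac{e^r\{1-\kappa_0(r)\}}{\kappa_0(r)} .
$$

**Remark 2.** An MTE analysis that ignores selection treats $Q$ as the population. This amounts to setting $h=p(r)$, or equivalently $ER=1$. That choice is refuted exactly when $p(r)$ falls outside the band in Lemma 1.

### 3.3 Bounds under Monotonicity and Dominance

Under Assumption 4, everyone with $S_0=1$ is always observed. The share of the always-observed among individuals with $S_1=1$ and $W=r$ is then

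$$
\alpha(r,h)=e^{-r}\frac{h}{1-h}.
$$

For a distribution $G$ with quantile function $G^{-1}$, write

$$
T_\alpha^-(G)=\frac1\alpha\int_0^\alpha G^{-1}(t)\,dt,\qquad T_\alpha^+(G)=\frac1\alpha\int_{1-\alpha}^1G^{-1}(t)\,dt .
$$

Any component of $G$ with weight $\alpha$ has a mean between these two numbers (Horowitz and Manski, 1995). Consequently, $MTE^{OO}(r)$ lies between

$$
L(r,h)=T^-_{\alpha(r,h)}(G^1_{r,h})-\int y\,dG^0_{r,h}\qquad\text{and}\qquad U(r,h)=T^+_{\alpha(r,h)}(G^1_{r,h})-\int y\,dG^0_{r,h}.
$$

At the true $h$, these are the bounds in Proposition 2 of BKP. Under Assumption 5, the mean of $Y_1^*$ in group $OO$ is at least the mean of $G^1_{r,h}$. We can then replace $L$ by

$$
L^{\mathrm{dom}}(r,h)=\int y\,dG^1_{r,h}-\int y\,dG^0_{r,h}.
$$

Let $I(r)=[\kappa_0(r),\,\min\{1-\kappa_1(r),p(r)\}]$.

**Proposition 2.** *Suppose that Assumptions 1–4 hold and that $\dot F_r^0\ne0$ for almost every $r\in\mathcal R$. Then*

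$$
\min_{h\in I(r)}L(r,h)\;\le\;MTE^{OO}(r)\;\le\;\max_{h\in I(r)}U(r,h).
$$

*Under Assumptions 1–5, the same holds with $L^{\mathrm{dom}}$ in place of $L$. Both pairs of bounds are uniformly sharp: every measurable function between them is the $MTE^{OO}$ of a structure that satisfies the assumptions and generates $Q$.*

**Remark 3.** The measure $\dot F_r^0$ has total mass zero, so $\dot F_r^0\ne0$ is equivalent to $\kappa_0(r)>0$. By (3.7), it says that untreated outcomes at the margin differ in distribution from those of the other untreated individuals. Any endogeneity of this kind keeps the share of the always-observed away from zero. Without it, that share can be arbitrarily small. Assumption 4 cannot be dropped, since without it every $Q$ allowed by the model is generated by a structure with no always-observed individuals (Appendix A.1).

### 3.4 Point Identification from Endogeneity

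Let $h$ now be the true hazard, and let $G_r^d$ be the true distributions in (3.7). Define

$$
\eta_d(r)=\max\{\eta\ge0:G_r^d\ge\eta F_r^d\}\in[0,1].
$$

This is the largest fraction of the marginal individuals whose outcomes could be a copy of those of the inframarginal individuals. It equals one when the two distributions agree. It equals zero when their likelihood ratio $dG_r^d/dF_r^d$ comes arbitrarily close to zero.

By (3.7),

$$
cF_r^0-\dot F_r^0=hG_r^0-(h-c)F_r^0,\qquad cF_r^1+\dot F_r^1=(1-h)G_r^1-(1-h-c)F_r^1 .
$$

Hence $\kappa_0=h(1-\eta_0)$ and $\kappa_1=(1-h)(1-\eta_1)$. Together with Lemma 1, this proves the following result.

**Proposition 3.** *Suppose that Assumptions 1–3 hold and $0<h<1$. The identified set for $h(r)$ is*

$$
\big[\,h-h\,\eta_0,\;\;h+(1-h)\,\eta_1\,\big].
$$

*It is a single point if and only if $\eta_0(r)=\eta_1(r)=0$, or equivalently $\kappa_0(r)+\kappa_1(r)=1$. In that case $ER(r)$, $G_r^0$ and $G_r^1$ are point identified. Under Assumption 4, or Assumptions 4 and 5, the sharp bounds on $MTE^{OO}(r)$ are then the complete-data bounds in Proposition 2 or 3 of BKP, respectively.*

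The equality $\kappa_0+\kappa_1=1$ is a property of $Q$, so the researcher does not have to assume it. The next proposition shows that it holds in the textbook model.

**Proposition 4.** *Let $V=\Phi(V^*)$. For $d\in\{0,1\}$, let $(Y_d^*,V^*)$ be bivariate normal with correlation $\rho_d$, where $0<|\rho_d|<1$. Suppose that, for each $d$, one of the following holds.*

*(a) $\mathbb P[S_d=1\mid Y_d^*,V]$ is bounded away from zero.*

*(b) $S_d=\mathbb 1\{U_d\le\delta_d\}$, the vector $(Y_d^*,V^*,U_d)$ is nondegenerate normal, and the partial correlation of $Y_d^*$ and $V^*$ given $U_d$ has the same sign as $\rho_d$.*

*Then $\eta_0(r)=\eta_1(r)=0$ for almost every $r$.*

Case (a) allows selection to depend on the outcome and on the cost of treatment in an otherwise arbitrary way.

### 3.5 Point Identification from Independent Instruments

Proposition 4 draws on the tails of the outcome. A second source of identification uses only $(D,Z)$. Let $q$ be the density of $Q[Z\in dz,D=0]$.

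**Assumption 6 (Independent Instruments).** $Z=(Z_1,Z_2)$, and $Z_1$ and $Z_2$ are independent in the population. The support of $Z$ is a product of two nondegenerate closed intervals, possibly unbounded. On this support, $q$ is positive and continuous, and $r$ is continuously differentiable with nowhere vanishing partial derivatives $r_1$ and $r_2$.

The marginal distributions of $Z_1$ and $Z_2$ remain unknown. Examples are independently assigned judges and prosecutors with unknown caseloads, or independent genetic scores.

Call a function of $z$ *additive* if it has the form $g_1(z_1)+g_2(z_2)$. Say that the first stage is *additive with link $g$* if $g(r(z))$ is additive for a strictly increasing, locally Lipschitz function $g$ on the range of $r$. This is a property of $Q$. It requires $r_1/r_2$ to be a function of $z_1$ times a function of $z_2$. For instance, $r(z)=z_1+z_2+z_1z_2^2$ is not additive with any link.

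By (3.2), the instruments are independent if and only if

$$
H(r(z))+\log q(z)\ \text{ is additive}. \tag{3.8}
$$

**Proposition 5.** *Suppose that Assumptions 1, 2 and 6 hold.*

*(i) If the first stage is not additive, or is additive with an unbounded link, then $H$ is point identified up to a constant on the range of $r$.*

*(ii) If the first stage is additive with link $g$ and Assumption 3 holds, the identified set is $\mathcal H\cap\{H+\theta g:\theta\in\mathbb R\}$, up to a constant. Under Assumption 4, $\mathcal H^+$ replaces $\mathcal H$.*

In case (i), $ER$, $G^0$ and $G^1$ are point identified, so BKP's bounds under monotone selection can again be computed from $Q$. They are sharp for $Q$ because they are sharp for the complete data. Case (i) includes a probit first stage with a linear index of unbounded support. In case (ii), $\theta$ must be zero if $\kappa_0+\kappa_1=1$ on any set of margins of positive measure.

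**Remark 4.** With enough smoothness there is an explicit local formula. Let $A=\partial_1\partial_2\log q/(r_1r_2)$ and $C=\partial_1\partial_2r/(r_1r_2)$. Differentiating (3.8) gives $A+h'(r)+h(r)C=0$. If $r(z)=r(\tilde z)=r$ and $C(z)\ne C(\tilde z)$, then

$$
h(r)=-\frac{A(z)-A(\tilde z)}{C(z)-C(\tilde z)} .
$$

No limit of the outcome or of the instrument is involved.

### 3.6 Average Effects for the Always-Observed

Consider

$$
LATE^{OO}=\mathbb E[Y_1^*-Y_0^*\mid \underline r<W\le\overline r,\ OO].
$$

This parameter averages $MTE^{OO}$ with weights proportional to $he^{-H}$. When $h$ is point identified, so are the weights, and one integrates the bounds as BKP do. Otherwise, the choice of $h$ at one margin changes the weights at all later margins. The sharp bounds then solve a boundary value problem.

**Proposition 6.** *Suppose that Assumptions 1–4 hold and that $\dot F_r^0\ne0$ for almost every $r\in\mathcal R$. There is exactly one absolutely continuous function $J$ on $\mathcal R$ such that*

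$$
J'(r)=\max_{h\in I(r)}h\,\{J(r)-L(r,h)\},\qquad J(\underline r)=J(\overline r).
$$

*The common endpoint value is the sharp lower bound on $LATE^{OO}$. The sharp upper bound is obtained by replacing $L$ with $U$ and the maximum with a minimum. Both bounds, and all values between them, are attained.*

The fixed point for a ratio follows Dinkelbach (1967). Semenova, Khandamiryan and Korobka (2026) use that device for Lee bounds with unidentified shares. Their problem separates across covariate values, while ours is dynamic in $r$.

## 4 Inference

Suppose that $Z$ is binary, labeled so that $P(1)\ge P(0)$, and that all four $(D,Z)$ cells have positive probability under $Q$. By (3.2), knowing $H$ is equivalent to knowing $\lambda=\mathbb P[Z=1]$.

Define $e_d(y)=Q[Z=1\mid Y=y,D=d]$. The measure $M^d_{r(z)}$ is proportional to $Q[Y\in\cdot\,,D=d,Z=z]/\mathbb P[Z=z]$, so (3.3) is equivalent to $e_0\le\lambda\le e_1$. By Proposition 1, the identified set for $\lambda$ is $[\lambda_L,\lambda_U]$, where

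$$
\lambda_L=\operatorname{ess\,sup}e_0,\qquad \lambda_U=\operatorname{ess\,inf}e_1 .
$$

For known $\lambda$, these are the conditional moment inequalities of Mourifié and Wan (2017). Here they become intersection bounds (Chernozhukov, Lee and Rosen, 2013). We scan over intervals, in the manner of Dümbgen and Spokoiny (2001).

Take $n$ independent draws from $Q$ and a level $a\in(0,1)$. For an interval $B\subset\mathbb R$, let $N_d(B)$ be the number of observations with $D_i=d$ and $Y_i\in B$, and let $\bar Z_d(B)$ be their mean instrument. With $c_n=\log\{n(n+1)/(2a)\}$, define

$$
\hat\lambda_L=\max_B\left\{\bar Z_0(B)-\sqrt{\frac{c_n}{2N_0(B)}}\right\},\qquad \hat\lambda_U=\min_B\left\{\bar Z_1(B)+\sqrt{\frac{c_n}{2N_1(B)}}\right\}.
$$

The extrema are over intervals with a positive count. If there are none, set $\hat\lambda_L=0$ or $\hat\lambda_U=1$.

**Proposition 7.**

*(i) For every $Q$ and $n$, with probability at least $1-a$, both $\hat\lambda_L\le\lambda_L$ and $\hat\lambda_U\ge\lambda_U$.*

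*(ii) For every $Q$ and $\delta>0$, with probability tending to one, $\hat\lambda_L\ge\lambda_L-\delta$ and $\hat\lambda_U\le\lambda_U+\delta$.*

*(iii) Suppose that for some $c,\gamma>0$ and all small $t$, there is an interval $B_t$ on which $e_1\le\lambda_U+t$ and for which $Q[D=1,Y\in B_t]\ge ct^\gamma$. Then*

$$
(\hat\lambda_U-\lambda_U)_+=O_P\big((\log n/n)^{1/(2+\gamma)}\big).
$$

*(iv) Suppose that a structure generates $Q$, and that $Q[D=1,e_1(Y)\le\lambda_U+t]\le Ct^\gamma$ for all small $t$. Let $\tilde\lambda$ be any upper confidence bound for $\lambda$ with level $1-a$ under every structure. For each $\varepsilon>0$ there is $b>0$ such that, for all large $n$,*

$$
Q\big[\tilde\lambda\ge\lambda_U+b\,n^{-1/(2+\gamma)}\big]\ge1-a-\varepsilon .
$$

*The analogues of (iii) and (iv) hold for the lower endpoint.*

The interval requires no bandwidth and no knowledge of $\gamma$. Rejecting the model when it is empty gives a consistent test of level $a$.

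In case (a) of Proposition 4, with $0<P(0)<P(1)<1$, the identified set is a point. Appendix A.8 shows that the best attainable length, which the interval attains, is then

$$
n^{-\rho^2/(1+\rho^2)+o(1)},\qquad \rho^2=\min\{\rho_0^2,\rho_1^2\}.
$$

The rate is polynomial. It is slow when endogeneity is weak and approaches $n^{-1/2}$ as endogeneity becomes strong.

## 5 Numerical Illustration

Suppose that the selected have the following relative frequencies.

| | $Y=1$ | $Y=2$ | $Y=8$ |
|---|---|---|---|
| $D=0,\ Z=0$ | 20 | 10 | 20 |
| $D=0,\ Z=1$ | 0 | 20 | 40 |
| $D=1,\ Z=0$ | 0 | 10 | 20 |
| $D=1,\ Z=1$ | 20 | 80 | 40 |

The Wald ratio is $(4.30-4.75)/(0.700-0.375)\approx-1.38$. The usual instrumental inequality also fails, since $Q[Y=8,D=1\mid Z=z]$ falls from $0.25$ to $0.20$. A conventional analysis would either report a negative effect or discard the instrument.

Here $e_0=(0,\tfrac23,\tfrac23)$ and $e_1=(1,\tfrac89,\tfrac23)$. The model is therefore not rejected, and $\lambda=2/3$ is point identified. Halving the rows with $Z=1$ and differencing gives the frequencies of selected compliers: $(10,30,0)$ when treated and $(20,0,0)$ when untreated. Treatment doubles the compliers' probability of selection. Under Assumption 4, trimming half of the treated compliers gives the sharp bounds $[0.5,\,1]$ on the effect for always-observed compliers, which is positive.

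## 6 Extension: Bounds with Discrete Instruments

Let $\mathcal R$ be finite, and let $r<r'$ be adjacent points of $\mathcal R$. Write $K_d=K_d(r,r')$, $\ell=\ell(r,r')$ and $u=e^{H(r)-H(r')}$. By (3.1), the outcome measures of the selected compliers are $e^{-H(r)}$ times

$$
N_u^0=F_r^0-uF_{r'}^0,\qquad N_u^1=ue^{r'}F_{r'}^1-e^rF_r^1 .
$$

Define $L(u)$ and $U(u)$ as in Subsection 3.3, using $G^d=N_u^d/|N_u^d|$ and $\alpha=|N_u^0|/|N_u^1|$.

**Proposition 8.** *Suppose that Assumptions 1–4 hold and $F_r^0\ne F_{r'}^0$. The identified set for $\mathbb E[Y_1^*-Y_0^*\mid r<W\le r',OO]$ is $[\min_uL(u),\max_uU(u)]$, where $u$ ranges over*

$$
\big[\max\{e^{K_1-(r'-r)},e^{-\ell}\},\;e^{-K_0}\big].
$$

*This range is a single point if, at the true $u$, the measure $N_u^0$ dominates no positive multiple of $F_{r'}^0$ and $N_u^1$ dominates no positive multiple of $F_r^1$. The bounds then equal those in Proposition 5 of BKP. This is the case under the conditions of Proposition 4.*

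## 7 Conclusion

This paper characterizes what the MTE model with sample selection reveals when only the selected are sampled. The missing information reduces to one hazard function, which the two treatment arms bound from opposite sides. The bounds meet when treatment is sufficiently endogenous, and independent instruments determine the hazard outside one exceptional case. Whenever the hazard is identified, the truncated sample recovers the proportional effect on selection and the complete-data bounds on the intensive margin.

Some things remain out of reach. The level of the selection rate and the population propensity score are not identified. Our inference results cover a binary instrument, and estimation based on Proposition 5 is left open.

## References

Aliprantis, C. and K. Border (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

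Bartalotti, O., D. Kédagni and V. Possebom (2021). Identifying marginal treatment effects in the presence of sample selection. arXiv:2112.07014.

Blanchard, G., G. Lee and C. Scott (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* 11.

Bloom, D. and M. Killingsworth (1985). Correcting for truncation bias caused by a latent truncation variable. *Journal of Econometrics* 27.

Chen, X. and C. Flores (2015). Bounds on treatment effects in the presence of sample selection and noncompliance: The wage effects of Job Corps. *Journal of Business & Economic Statistics* 33.

Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: Estimation and inference. *Econometrica* 81.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*. Stanford University Press.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

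Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science* 13.

Dümbgen, L. and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29.

Elwert, F. and E. Segarra (2020). Instrumental variables with treatment-induced selection: Exact bias results. arXiv:2005.09583.

Evans, R. and V. Didelez (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Gabriel, E., M. Sachs and A. Sjölander (2022). Causal bounds for outcome-dependent sampling in observational studies. *Journal of the American Statistical Association* 117.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73.

Henry, M., Y. Kitamura and B. Salanié (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

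Honoré, B. and L. Hu (2020). Selection without exclusion. *Econometrica* 88.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with "truncation-by-death". *Statistics & Probability Letters* 78.

Jochmans, K., M. Henry and B. Salanié (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory* 33.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Knox, D., W. Lowe and J. Mummolo (2020). Administrative records mask racially biased policing. *American Political Science Review* 114.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Mourifié, I. and Y. Wan (2017). Testing local average treatment effect assumptions. *Review of Economics and Statistics* 99.

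Semenova, V., G. Khandamiryan and Y. Korobka (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Tudball, M., R. Hughes, K. Tilling, J. Bowden and Q. Zhao (2023). Sample-constrained partial identification with application to selection bias. *Biometrika* 110.

## Appendix A: Proofs

We use two standard facts.

*Disintegration.* Let $(M_t)_{t\in[t_0,t_1]}$ be an increasing family of finite measures on $\mathbb R$ whose total mass is Lipschitz in $t$. Then $M_{t'}-M_t=\int_t^{t'}\mu_s\,ds$ for a kernel of nonnegative measures $\mu_s$, with $|\mu_s|$ at most the Lipschitz constant. This follows by disintegrating the measure with distribution function $(t,y)\mapsto(M_t-M_{t_0})((-\infty,y])$. Decreasing families are handled symmetrically.

*Measurable selection.* Let $f(r,x)$ be measurable in $r$ and continuous in $x\in[0,1]^k$. Then $\max_xf(r,x)$ is measurable and is attained at a measurable $x(r)$. Moreover, any measurable $\delta(r)\in f(r,[0,1]^k)$ equals $f(r,x(r))$ for some measurable $x(r)$ (Aliprantis and Border, 2006, Theorems 18.17 and 18.19). We apply this after rescaling $I(r)$ to $[0,1]$.

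### A.1 Constructing a Structure

Let $Q$ satisfy Assumption 3 and have conditional distributions $F_r^d$ with finite means. Let $H\in\mathcal H$. We construct a structure that generates $Q$ and has cumulative hazard $H$ on $\mathcal R$, up to a constant. The construction adapts that of BKP.

For $r\in\mathcal R$ and a constant $\epsilon>0$, set

$$
M_r^0=\epsilon e^{-H(r)}F_r^0,\qquad M_r^1=\epsilon e^{\,r-H(r)}F_r^1 .
$$

Add two endpoints:

$$
(M^0_{\underline r-1},M^1_{\underline r-1})=(M^0_{\underline r},\,0),\qquad (M^0_{\overline r+1},M^1_{\overline r+1})=(0,\,M^1_{\overline r}+M^0_{\overline r}).
$$

Interpolate linearly across all gaps. This defines $M_t^d$ on $[\underline r-1,\overline r+1]$, an interval of length $\tau$.

By (3.3), $M^1_t$ is increasing and $M^0_t$ is decreasing. Their masses are Lipschitz, with constants proportional to $\epsilon$. Disintegration gives kernels $\mu_t^d$ with

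$$
M_t^1=\int_{\underline r-1}^t\mu_s^1\,ds,\qquad M_t^0=\int_t^{\overline r+1}\mu_s^0\,ds .
$$

Choose $\epsilon$ so small that $\tau(|\mu_t^0|+|\mu_t^1|)\le1$.

Let $X$ be uniform on $[\underline r-1,\overline r+1]$. Set $V=(X-\underline r+1)/\tau$ and $P(z)=(r(z)-\underline r+1)/\tau$, so that $D=\mathbb 1\{X\le r(Z)\}$. Let

$$
\mathbb P[Y_d^*\in\cdot\,,S_d=1\mid X=t]=\tau\mu_t^d ,
$$

and set $Y_d^*=0$ when $S_d=0$. The two arms can be coupled in any way, including one with $S_0S_1=0$. Draw $Z$ independently from the distribution in (3.2), which is well defined because $H$ is bounded. Assumptions 1 and 2 hold, and

$$
\mathbb P[Y\in B,D=d,S=1,Z\in dz]\;\propto\; e^{H(r(z))}\{1-p(r(z))\}\,M^d_{r(z)}(B)\,Q[Z\in dz].
$$

The right side equals $\epsilon(1-p)F^0(B)\,Q[Z\in dz]$ for $d=0$ and $\epsilon pF^1(B)\,Q[Z\in dz]$ for $d=1$. Hence the structure generates $Q$.

For $r\in\mathcal R$ we have $\log(|M_r^1|/|M_r^0|)=r$. The events $\{W\le r\}$ and $\{X\le r\}$ therefore agree, apart from individuals who are never selected. The cumulative hazard on $\mathcal R$ is $H-\log\epsilon$.

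Now let $H\in\mathcal H^+$. Then $|M_t^0|+|M_t^1|$ is nondecreasing on the whole interval, so $|\mu_t^1|\ge|\mu_t^0|$ almost everywhere. Take any kernel $\nu_t$ with

$$
0\le\nu_t\le\mu_t^1,\qquad|\nu_t|=|\mu_t^0| . \tag{A.1}
$$

Given $X=t$, assign probability $\tau|\mu_t^0|$ to group $OO$, with independent outcomes distributed proportionally to $\mu_t^0$ and $\nu_t$. Assign the measure $\tau(\mu_t^1-\nu_t)$ to the treated outcome of group $NO$. Everyone else is never selected. This coupling satisfies Assumption 4. Wherever we do not specify $\nu_t$, we take it proportional to $\mu^1_t$.

### A.2 Proof of Proposition 1

Necessity was shown in the text. Condition (3.5) implies $|F_r^d(B)-F_{r'}^d(B)|\le r'-r$ for every $B$. The distributions $F_r^d$ are thus continuous in $r$, and uniquely determined on all of $\mathcal R$.

The definition of $K_d$ gives $K_d(r,r'')\le K_d(r,r')+K_d(r',r'')$. Inserting a point into a chain therefore cannot lower the sum, and $\Lambda_d$ is additive over adjacent intervals. For any chain from $r$ to $r'$, condition (3.5) gives

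$$
\sum_jK_0(t_{j-1},t_j)\le r'-r-\sum_jK_1(t_{j-1},t_j)\le r'-r-K_1(r,r').
$$

Hence $K_0\le\Lambda_0\le r'-r-K_1$, so $H_-(r)=\Lambda_0(\underline r,r)$ belongs to $\mathcal H$. By symmetry, so does $H_+(r)=r-\Lambda_1(\underline r,r)$. Thus $\mathcal H$ is nonempty, and Appendix A.1 proves (i) and the first claim of (ii).

Summing (3.3) along chains gives the bounds on $H(r')-H(r)$. The functions $H_-$ and $H_+$ attain them, and convex combinations attain all intermediate values.

For (iii), note that $\ell$ is additive. Hence $K_0\le\ell$ implies $\Lambda_0\le\ell$, so $H_-\in\mathcal H^+$. The last part of Appendix A.1 completes the proof. ∎

### A.3 Proof of Lemma 1

Take any structure that generates $Q$. Disintegration gives the derivatives of $M_r^0$ and $M_r^1$. The product rule applied to (3.1) then shows that $\dot F_r^d$ exists. Assumption 2 gives $\int_{\mathcal R}\int|y|\,d|\dot F_r^d|\,dr<\infty$, where $|\dot F_r^d|$ denotes the total variation measure.

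For any absolutely continuous $H$, the curves in (3.1) have derivatives $-\mu_r^0$ and $\mu_r^1$ given by (3.6). If both $\mu_r^d$ are nonnegative almost everywhere, the curves are monotone. Conversely, if the curves are monotone, then for almost every $r$ we have $\mu_r^d(B)\ge0$ for all $B$ in a countable generating algebra, and hence $\mu_r^d\ge0$. The same algebra shows that $\kappa_0$ and $\kappa_1$ are measurable.

Nonnegativity of the two measures is equivalent to $h\ge\kappa_0$ and $1-h\ge\kappa_1$. Condition (3.4) is equivalent to $h\le p(r)$. The lemma now follows from Proposition 1. ∎

### A.4 Proof of Proposition 2

Validity follows from the text and Lemma 1. Since $\kappa_0>0$, the set $I(r)$ is a compact subinterval of $(0,1)$, on which $\alpha\in(0,1]$. The distributions $G^d_{r,h}$ are continuous in $h$ in the 1-Wasserstein distance. Hence $L$ and $U$ are continuous in $h$.

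The map $(h,\omega)\mapsto(1-\omega)L(r,h)+\omega U(r,h)$ is continuous on the connected set $I(r)\times[0,1]$. Its range is therefore the whole interval between the bounds. Given a measurable $\delta(r)$ in that interval, choose measurable $h(r)$ and $\omega(r)$ that attain it. By Lemma 1, $H=\int h$ belongs to $\mathcal H^+$.

Let $G^-$ and $G^+$ be the distributions of $(G^1_{r,h})^{-1}(\xi)$ for $\xi$ uniform on $(0,\alpha)$ and on $(1-\alpha,1)$, respectively. Then $\alpha G^\pm\le G^1_{r,h}$, so

$$
\nu_r=|\mu_r^0|\,\{(1-\omega)G^-+\omega G^+\}
$$

satisfies (A.1). In the structure of Appendix A.1, $W=X$ on $\mathcal R$, and $MTE^{OO}=\delta$.

Under Assumption 5, replace $L$ by $L^{\mathrm{dom}}$ and $G^-$ by $G^1_{r,h}$. The normalized $\nu_r$ then stochastically dominates $G^1_{r,h}$. It therefore dominates the remaining component of that mixture, which is the distribution in group $NO$. ∎

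### A.5 Proof of Proposition 4

Fix $d$, standardize $Y_d^*$, and write $\rho=\rho_d$. Let $f(y,v)$ be the density of $(Y_d^*,V^*)$ on the event $\{S_d=1\}$. We claim that, uniformly for $v$ and $c$ in a compact set,

$$
\log\frac{f(y,v)}{f(y,c)}=\xi_\pm\,y\,(v-c)+O(1)\qquad\text{as }y\to\pm\infty, \tag{A.2}
$$

where $\xi_+$ and $\xi_-$ both have the sign of $\rho$.

In case (a), $f$ is within constant factors of the bivariate normal density. So (A.2) holds with $\xi_\pm=\rho/(1-\rho^2)$.

In case (b), write $U_d=b_0+b_yY_d^*+b_vV^*+\sigma\zeta$, with $\zeta$ an independent standard normal variable. The selection probability is $\Phi\{(\delta_d-b_0-b_yy-b_vv)/\sigma\}$. The function $\phi(x)/\Phi(x)-(-x)_+$ is bounded. Therefore

$$
\partial_v\log f(y,v)=\frac{\rho y}{1-\rho^2}-\frac{b_v(b_yy)_+}{\sigma^2}+O(1).
$$

The coefficient of $y$ is $\rho/(1-\rho^2)$ in one tail and $\rho/(1-\rho^2)-b_yb_v/\sigma^2$ in the other. The latter is minus the $(Y_d^*,V^*)$ entry of the precision matrix of $(Y_d^*,V^*,U_d)$, so it has the sign of the partial correlation. Integrating in $v$ proves (A.2).

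Let $c$ be the value of $V^*$ at margin $r$. For $d=1$,

$$
\frac{dG_r^1}{dF_r^1}(y)\;\propto\;\frac{f(y,c)}{\int_{-\infty}^cf(y,v)\,dv}\;\le\;\left\{\int_{c-1}^c\frac{f(y,v)}{f(y,c)}\,dv\right\}^{-1}.
$$

By (A.2), the right side tends to zero as $\rho y\to-\infty$. Since $F_r^1$ has full support, $\eta_1(r)=0$. For $d=0$, integrate over $(c,c+1)$ and let $\rho y\to+\infty$. ∎

### A.6 Proof of Proposition 5

Equations (3.1)–(3.3) use only the finiteness of $R$, so they hold under Assumption 6. If $H$ and $\tilde H$ come from two admissible structures, then $w=\tilde H-H$ is Lipschitz. By (3.8), $w(r(z))$ is additive. The following step is a form of the uniqueness of additive representations (Debreu, 1960).

*Claim. Suppose that $w$ is locally Lipschitz and $w(r(z))=g_1(z_1)+g_2(z_2)$. Then, on the interior of the range of $r$, the function $w$ is differentiable, and $w'$ vanishes either everywhere or nowhere.*

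Fix an interior point $z$. As $t$ varies near $z_2$, the value $r(z_1,t)$ covers a neighborhood of $r(z)$. This neighborhood contains a point where $w$ is differentiable, so $g_1$ is differentiable at $z_1$ by the chain rule. Each $r(\cdot,t)$ is a local diffeomorphism. It follows that $w$ is differentiable at $r(z_1,t)$ for *every* $t$ near $z_2$, with

$$
w'(r(z_1,t))=\frac{g_1'(z_1)}{r_1(z_1,t)} .
$$

Near $r(z)$, therefore, $w'$ is continuous and vanishes either everywhere or nowhere. Every interior point of the range of $r$ equals $r(z)$ for some interior $z$. Connectedness proves the claim.

If $w$ is not constant, the claim shows that $w$ or $-w$ is a link. Hence $H$ is identified when the first stage is not additive.

Suppose instead that $g$ is a link. By the claim, $g'>0$ on the interior. Choose $\theta$ so that $w'-\theta g'$ vanishes at one interior point. Applying the claim to $w-\theta g$ shows that this function is constant.

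In any structure, $m_0+m_1$ is continuous and strictly positive on $[0,1]$. So $\log\mathbb P[S=1\mid Z]$ is bounded, and (3.2) implies that $w$ is bounded. If $g$ is unbounded, then $\theta=0$. This proves (i).

For (ii), we have shown that every admissible $\tilde H$ has the stated form. Conversely, if $H+\theta g$ belongs to $\mathcal H$ or $\mathcal H^+$, it satisfies (3.8). The structure that Appendix A.1 builds from it therefore has independent instruments. ∎

### A.7 Proof of Proposition 6

Call $h$ admissible if it is measurable and $h(r)\in I(r)$. Normalize $H(\underline r)=0$ and let $u_h=e^{-H(\overline r)}$. Then $u_h\le\exp(-\int\kappa_0)<1$. By Appendix A.4, the smallest $LATE^{OO}$ compatible with $h$ is attained and equals

$$
\mathcal L(h)=\frac{1}{1-u_h}\int_{\mathcal R}he^{-H}L(r,h(r))\,dr .
$$

For $h\in I(r)$, equation (3.7) gives

$$
|hL(r,h)|\le e^r\!\int|y|\,d(F_r^1+|\dot F_r^1|)+\int|y|\,d(F_r^0+|\dot F_r^0|).
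$$

This bound is integrable in $r$. The right side of the differential equation is also measurable in $r$ and 1-Lipschitz in $J$. By Carathéodory's theorem, for each $\theta$ there is a unique solution $J_\theta$ with $J_\theta(\overline r)=\theta$.

For admissible $h$,

$$
(e^{-H}J_\theta)'=e^{-H}(J_\theta'-hJ_\theta)\ge-he^{-H}L(r,h),
$$

with equality when $h$ is a measurable maximizer. Integrating gives

$$
J_\theta(\underline r)=\min_h\{(1-u_h)\mathcal L(h)+u_h\theta\}.
$$

The right side is a contraction in $\theta$, so it has a unique fixed point. At that point $\min_h(1-u_h)\{\mathcal L(h)-\theta\}=0$. Hence $\theta=\min_h\mathcal L(h)$, and the minimum is attained.

The upper bound is symmetric. The constraints defining $\mathcal H^+$ and (A.1) are linear in $(e^{-H},\nu)$. Convex combinations of the two extreme solutions are therefore feasible. Along this segment $LATE^{OO}$ is continuous, so it takes all intermediate values. ∎

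### A.8 Proof of Proposition 7

*(i)* Given all the $(Y_i,D_i)$, the $Z_i$ are independent Bernoulli variables. Their means are at most $\lambda_L$ when $D_i=0$ and at least $\lambda_U$ when $D_i=1$. Intervals pick out at most $n(n+1)/2$ distinct nonempty sets of observations across the two arms. By Hoeffding's inequality, each set violates its one-sided bound with probability at most $e^{-c_n}$. A union bound gives (i).

*(ii)* Some interval $B$ of positive probability satisfies $\mathbb E[e_1(Y)\mid D=1,Y\in B]<\lambda_U+\delta/2$. Otherwise, the opposite inequality would hold on all open sets, and by outer regularity on all Borel sets. That would contradict the definition of $\lambda_U$. For this fixed $B$, apply the law of large numbers and note that $c_n/n\to0$. The lower endpoint is symmetric.

*(iii)* Take $t=(\log n/n)^{1/(2+\gamma)}$. With probability tending to one, $N_1(B_t)\ge cnt^\gamma/2$. Then

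$$
\hat\lambda_U\le\lambda_U+t+O_P\Big(\sqrt{\log n/(nt^\gamma)}\Big)=\lambda_U+O_P(t).
$$

*(iv)* Since all four cells have positive probability, $0<\lambda_U<1$. Let $t=bn^{-1/(2+\gamma)}$. Define $Q'$ by keeping the distribution of $(Y,D)$ and the function $e_0$, and replacing $e_1$ with $\max\{e_1,\lambda_U+t\}$. For large $n$, Proposition 1 shows that $Q'$ is generated by a structure with $\lambda=\lambda_U+t$.

The function $e_1$ changes by at most $t$, on an event of probability at most $Ct^\gamma$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$
n\,\mathrm{KL}(Q\,\|\,Q')\le\frac{nCt^{2+\gamma}}{(\lambda_U+t)(1-\lambda_U-t)}=O(b^{2+\gamma}).
$$

By Pinsker's inequality, for small $b$ the two sample distributions are within $\varepsilon$ in total variation. Under $Q'$, the event $\{\tilde\lambda\ge\lambda_U+t\}$ has probability at least $1-a$. This gives (iv). ∎

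*The normal case.* Let $c<c'$ be the two cutoffs for $V^*$, and standardize $Y_1^*$. Let $x(y)$ be the density of selected treated compliers divided by that of selected always-takers. Then

$$
e_1-\lambda=\frac{\lambda(1-\lambda)x}{1+\lambda x}.
$$

In case (a) of Proposition 4, $x(y)$ is within constant factors of

$$
\frac{\mathbb P[c<V^*\le c'\mid Y_1^*=y]}{\mathbb P[V^*\le c\mid Y_1^*=y]} .
$$

This ratio is increasing in $\rho_1y$. As $\rho_1y\to-\infty$, it equals $\exp\{-(1+o(1))\rho_1^2y^2/(2-2\rho_1^2)\}$. The treated tail beyond $y$ has probability $\exp\{-(1+o(1))y^2/2\}$.

The conditions of (iii) and (iv) therefore hold with exponents arbitrarily close to $\gamma=(1-\rho_1^2)/\rho_1^2$, for which $1/(2+\gamma)=\rho_1^2/(1+\rho_1^2)$. The untreated arm gives the same expression with $\rho_0$, and the slower of the two rates determines the length.

### A.9 Proof of Proposition 8

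By the triangle inequality for $K_d$ and the additivity of $\ell$, conditions (3.3) and (3.4) for adjacent pairs imply them for all pairs. The increments of $H$ thus vary independently, and $u$ has the stated range. Since $F_r^0\ne F_{r'}^0$, we have $K_0>0$ and $u<1$.

Given $u$, the always-observed compliers form a component of $N_u^1$ with mass $|N_u^0|$. This gives the bounds. In Appendix A.1, the kernel $\mu_t^d$ is constant on $(r,r')$ and proportional to $N_u^d$. Choosing $\nu_t$ as in Appendix A.4 attains every value in $[L(u),U(u)]$. Continuity in $u$ gives the whole interval.

Let $u$ be the true value. Some $u'>u$ satisfies $N_{u'}^0\ge0$ if and only if $N_u^0$ dominates a positive multiple of $F_{r'}^0$. Some $u'<u$ satisfies $N_{u'}^1\ge0$ if and only if $N_u^1\ge(u/u'-1)e^rF_r^1$. If neither is possible, $u$ is identified.

Under the conditions of Proposition 4, let $c<c'$ be the cutoffs at $r$ and $r'$. By (A.2), for $d=1$,

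$$
\frac{\int_c^{c'}f(y,v)\,dv}{\int_{c-1}^cf(y,v)\,dv}\to0\qquad\text{as }\rho_1y\to-\infty .
$$

For $d=0$, the same holds with the denominator integrated over $(c',c'+1)$, as $\rho_0y\to+\infty$. Neither domination is then possible. ∎
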